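# ONE STEP, SHORT HORIZON: SHARP DISTRIBUTIONAL GUARANTEES FOR SCORE DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score distillation trains a one-step generator by matching its scores to a teacher's over a finite range of noise levels. A recent total-variation guarantee for Score Identity Distillation (SiD) has order $\sqrt\epsilon+\sqrt\kappa$, where $\epsilon$ collects the training errors and $\kappa$ is the KL mismatch with a Gaussian at the terminal time. We improve it to $\sqrt\epsilon+\kappa/\log(1/\epsilon)$, with a dimension-free constant and no regularity or isoperimetric assumption. The new bound vanishes with the training errors at a fixed horizon, and its order is optimal. Under a second-moment constraint we determine the worst-case error asymptotically, including its leading constants, and show that it jumps from $1/2$ to $1$ at a critical horizon. We also find the optimal rate for bounded laws and the optimal exponent for sub-Gaussian laws.

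## 1 INTRODUCTION

Score distillation replaces the many network evaluations of a diffusion sampler by a single one. In SiD (Zhou et al., 2024), a student generator is trained until its noised scores, estimated by a surrogate network, agree with a frozen teacher on an interval $[t_0,T]$. The main theorem of *One Step, Provably* (Anonymous, 2026, Theorem 3.6) bounds the distance between the noised data law $P_{t_0}$ and student law $Q_{t_0}$:

$$\mathrm{TV}(P_{t_0},Q_{t_0})\le\sqrt{\tfrac12\kappa_T^\theta+\tfrac14K}+\sqrt{\tfrac12\kappa_T^{\rm data}+\tfrac14\epsilon_1}.\tag{1.1}$$

Here $\epsilon_1$ is the teacher's error, $K$ combines the SiD objective with the surrogate's error, and $\kappa_T^\theta,\kappa_T^{\rm data}$ are terminal KL mismatches. For second moments at most $m$, these mismatches leave a floor of up to $\sqrt{m/T}$ in the bound, however well the networks are trained. The floor comes from an auxiliary sampler that the student never runs. This raises a question:

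*At a finite horizon, how far from the data can a well-trained student actually be?*

We show that the terminal mismatch enters linearly, and is further divided by the logarithm of the inverse training error (Theorem 3.3). For accuracy $\delta$ with training errors of order $\delta^2$, the required horizon falls from order $m/\delta^2$ to $m/(\delta\log(1/\delta))$. We then compute the worst case under second moments with its leading constants (Theorem 3.4), and treat lighter tails (Theorem 3.5).

The proofs study the Bayes classifier between student and data. Small training errors force its output at time $T$ to be almost a function of the clean sample. Such a function is nearly constant, except on components that can still be told apart through the noise. The main work is to bound the mass of these components independently of the dimension.

### 1.1 Related Work

**Guarantees from approximate scores.** We use the setting of Anonymous (2026) and their reduction of the SiD objective to a score error. Their proof follows the Girsanov analysis of samplers, which includes an initialization error (Chen et al., 2023). Recent advances on samplers address a different cost, the number of score evaluations (Chen et al., 2026; Xun & Price, 2026; Wang & Zhang, 2026). Closest to our question, Giapitzakis et al. (2026) remove the initialization error for data with a bounded Poincaré constant, by projecting the learned score onto such laws. Their lower bound, like ours, uses two laws that share an accurate score. Our Theorems 3.3 and 3.4 assume no functional inequality for either law. In that generality a terminal term survives, and we determine it.

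**Separated components and Gaussian smoothing.** Scores are known to be insensitive to the weights of distant components (Wenliang & Kanagawa, 2020; Koehler et al., 2023), and our examples quantify this effect. Related stability results for Gaussian convolutions include dimension-free functional inequalities (Bardet et al., 2018; Chen et al., 2021) and strong data processing (Klartag & Ordentlich, 2024). The exponent $4s/(1+s)^2$ of Theorem 3.5, and similar two-point laws, occur in the one-dimensional tail estimates of Block et al. (2022). The use of Ehrhard's inequality to control lower deviations of a convex function is due to Paouris & Valettas (2018).

## 2 BACKGROUND

### 2.1 Notation

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Put $x_\pm=\max\{\pm x,0\}$ and $\log_+x=(\log x)_+$. The vector $Z$ is standard Gaussian. Constants $c,C>0$ are absolute unless stated otherwise, and may change between lines.

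### 2.2 Diffusion Models

For a law $\rho$ on $\mathbb R^d$, let $\rho_t=\rho*\mathcal N(0,tI)$. This is the law of $Y_t=X+W_t$, where $X\sim\rho$ and $W$ is an independent Brownian motion. The data law is $P$, and $Q$ is the output law of a measurable generator. Their noised densities are $p_t,q_t$, with scores $s_t^\star,s_t^\theta$.

This schedule loses no generality. Dividing a process $\alpha_tX+\sigma_tZ$ by $\alpha_t$ and using $\sigma_t^2/\alpha_t^2$ as time preserves every quantity in (1.1).

### 2.3 Score Identity Distillation

Let $s^\phi$ be the teacher and $s^\psi$ the surrogate. Put $\|u\|_\rho^2=\int_{t_0}^T\mathbb E_{\rho_t}|u_t|^2dt$. For $\lambda\ge0$ and $X\sim Q$, the SiD objective is

$$\mathcal S_\lambda=(1-\lambda)\|s^\phi-s^\psi\|_Q^2+\lambda\int_{t_0}^T\mathbb E\Big\langle(s_t^\phi-s_t^\psi)(Y_t),\,s_t^\phi(Y_t)+\frac{Y_t-X}{t}\Big\rangle dt.$$

We take $U=s^\phi-s^\theta$ and $U'=s^\psi-s^\theta$ to have finite $\|\cdot\|_Q$ norms. By Tweedie's formula, the last integral equals $\langle U-U',U\rangle_Q$. Completing the square gives the identity of Anonymous (2026):

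$$\mathcal S_\lambda=\big\|U-\tfrac{2-\lambda}2U'\big\|_Q^2-\tfrac{\lambda^2}4\|U'\|_Q^2.\tag{2.1}$$

## 3 MAIN RESULTS

Section 3.2 gives the improved guarantee. Section 3.3 determines the worst case under moment and tail conditions, and Section 3.4 compares it with the teacher's own sampler.

### 3.1 Assumptions

**Assumption 3.1 (Training errors).** The laws $P,Q$ have finite second moments, $T\ge2t_0>0$, and for some $\epsilon_1,\epsilon_2,\epsilon_3\ge0$,

$$\|s^\phi-s^\star\|_P^2\le\epsilon_1,\qquad\mathcal S_\lambda\le\epsilon_2,\qquad\|s^\psi-s^\theta\|_Q^2\le\epsilon_3.$$

These are the three error conditions behind (1.1). Some separation of $T$ from $t_0$ is needed, since the conditions are empty when $T=t_0$. By (2.1) and the triangle inequality,

$$\|s^\phi-s^\theta\|_Q^2\le K:=\tfrac14\Big(|2-\lambda|\sqrt{\epsilon_3}+\sqrt{\lambda^2\epsilon_3+4\epsilon_2}\Big)^2,\tag{3.1}$$

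which is Lemma 3.5 of Anonymous (2026). Throughout, set

$$\epsilon=\epsilon_1+K,\qquad\ell=\log(1/\epsilon),\qquad\Delta=\tfrac12(\sqrt{\epsilon_1}+\sqrt K),\qquad\mathrm{TV}_t=\mathrm{TV}(P_t,Q_t),$$

and suppose $0<\epsilon\le1/e$. Note that $\sqrt\epsilon/2\le\Delta\le\sqrt\epsilon$.

**Terminal mismatches.** With $\gamma_T=\mathcal N(0,TI)$, let $\kappa_T^{\rm data}=\mathrm{KL}(P_T\|\gamma_T)$ and $\kappa_T^\theta=\mathrm{KL}(Q_T\|\gamma_T)$, and let $\kappa$ be their maximum. If both second moments are at most $m$, convexity of KL gives $\kappa\le m/(2T)$.

### 3.2 Main Theoretical Framework: The Student–Data Classifier

Draw $X$ from $\mu=(P+Q)/2$, with label $+1$ if it came from $P$ and $-1$ otherwise. The posterior mean of the label given $Y_t$ is $f_t(Y_t)$, where $f_t=(p_t-q_t)/(p_t+q_t)$.

**Lemma 3.2 (Stability of the classifier).** Under Assumption 3.1,

$$\mathrm{TV}_{t_0}\le\Delta+\mathrm{TV}_T,\tag{3.2}$$

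$$\mathbb E\big(f_{t_0}(Y_{t_0})-f_T(Y_T)\big)^2\le\epsilon/2,\qquad\mathbb E\,\mathrm{Var}\big(f_T(Y_T)\mid X\big)\le\epsilon.\tag{3.3}$$

Moreover, (1.1) holds without any assumption on reverse processes.

The second inequality in (3.3) shows that training constrains the terminal laws themselves. This leads to the main result.

**Theorem 3.3 (Total-variation guarantee without a floor).** Under Assumption 3.1, in every dimension,

$$\boxed{\ \mathrm{TV}(P_{t_0},Q_{t_0})\le C\Big(\sqrt\epsilon+\frac{\kappa}{\log(1/\epsilon)}\Big).\ }\tag{3.4}$$

The order is optimal. For all sufficiently small $\epsilon$, all $T\ge2t_0$ and every $\bar\kappa\ge\epsilon$, some one-dimensional instance has $\kappa\le\bar\kappa$ and $\mathrm{TV}_{t_0}\ge c\min\{1,\sqrt\epsilon+\bar\kappa/\ell\}$.

**Explanation of Theorem 3.3.** To escape the training losses, a component must lie about $\sqrt{T\ell}$ away from the rest. Placing mass $u$ there costs about $u\ell$ in terminal KL, so only mass of order $\kappa/\ell$ can escape. The upper bound is proved in Appendix A and the lower bound in Appendix C.

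### 3.3 The Worst Case under Moment and Tail Conditions

Let $\mathcal W$ be the supremum of $\mathrm{TV}_{t_0}$ over all dimensions and all instances of Assumption 3.1 with both second moments at most $m$. Define

$$L=2\Big(\sqrt\ell+\sqrt{\log_+\tfrac{\min\{1,m/T\}}{\epsilon}}\Big)^2\in[2\ell,8\ell],\qquad b=\frac m{TL},$$

$$\Psi(b)=\begin{cases}\frac12\big(1-\sqrt{1-4b}\big),&b<1/4,\\1,&b\ge1/4.\end{cases}$$

**Theorem 3.4 (Asymptotically exact guarantee).** Consider any sequence of parameters with $\epsilon\to0$, $t_0/\min\{m,T\}\to0$, and $b$ bounded away from $1/4$. Then

$$(1-o(1))\max\{\Delta,\Psi(b)\}\le\mathcal W\le(1+o(1))\big(\Delta+\Psi(b)\big).$$

If also $\log\epsilon_1/\log K\to1$, then $\mathcal W\sim\Delta+\Psi(b)$. If instead $m$ and $T\ge2t_0$ are fixed and $\epsilon\to0$, then

$$\mathcal W\sim\frac{m}{8T\log(1/\epsilon)}.\tag{3.5}$$

Thus the score-error constants in (1.1) are sharp, while its floor $\sqrt{m/T}$ should be replaced by $\Psi(b)$. The value $b=1/4$ corresponds to the critical horizon $T=m/(2\ell)$. Just above it the worst-case error is about $1/2$. Below it, student and data can be almost mutually singular.

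**Theorem 3.5 (Light tails).** Suppose Assumption 3.1 holds.

(a) If the support of $\mu$ has diameter at most $D$, then

$$\mathrm{TV}_{t_0}\le C\min\Big\{1,\sqrt{\epsilon\big/\bar\Phi\big(D/(2\sqrt T)\big)}\Big\}.$$

This is attained up to an absolute constant whenever $D^2\ge t_0$.

(b) Let $M\ge2$. Suppose that for every 1-Lipschitz $h$ there is $c_h$ with $\mu(|h-c_h|\ge x)\le Me^{-x^2/(2\sigma^2)}$ for all $x\ge0$. Put $s=T/\sigma^2$ and

$$\alpha(s)=\begin{cases}4s/(1+s)^2,&s\le3-2\sqrt2,\\1/2,&s>3-2\sqrt2.\end{cases}$$

Then $\mathrm{TV}_{t_0}\le C_{\alpha,s,M}\,\epsilon^\alpha$ for every $\alpha<\alpha(s)$, and no exponent above $\alpha(s)$ is valid. If $s>3-2\sqrt2$, then $\mathrm{TV}_{t_0}\le C_{s,M}\sqrt\epsilon$.

Both theorems are proved in Appendices B and C.

### 3.4 Beyond the Teacher: The Sampler Keeps a Floor

Theorem 3.3 has no analogue for the reverse SDE started at $\gamma_T$, even with exact scores. Take $P=\mathcal N(x,x^2)$ with $x=\sqrt{m/2}$. The SDE applies the conditional law of $Y_{t_0}$ given $Y_T$, so its output is Gaussian with mean $x-x(x^2+t_0)/(x^2+T)$. Testing the half-line above this mean gives total-variation error at least $\Phi(m/(m+2T))-1/2$. By (3.4), the error of a student of the same teacher, at the same horizon, tends to zero with its training errors.

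## 4 CONCLUSIONS AND DISCUSSIONS

We have replaced the terminal term in the SiD guarantee by its optimal form and determined the worst case under second moments. The results concern attained population losses, and do not show that training reaches them. Theorem 3.4 also leaves open the window around $b=1/4$, and a factor of at most two when $\Delta\asymp b$ and $\log\epsilon_1/\log K\not\to1$.

## A PROOFS FOR THE TOTAL-VARIATION GUARANTEE

In all appendices we rescale so that $T=1$, and write $\gamma=\gamma_1$. Set

$$f=f_1,\qquad F=f_{t_0}(Y_{t_0}),\qquad g(x)=\mathbb Ef(x+Z),\qquad v(x)=\mathrm{Var}f(x+Z).$$

The functions $g,v$ are continuous, $|g|\le1$, and $\mathbb E_\mu g=0$. Exchanging $P$ and $Q$ changes the signs of $f,F,g$ and preserves (3.2) and (3.3). Since $p_t+q_t\le2q_t$ wherever $q_t>p_t$,

$$(q_t-p_t)_+\le q_t\min\{1,2(f_t)_-\}.\tag{A.1}$$

We use two standard inequalities. Gaussian maximal correlation states that

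$$\mathrm{Var}\big(\mathbb E[h(W_1)\mid W_{t_0}]\big)\le t_0\mathrm{Var}\,h(W_1).\tag{A.2}$$

The entropy inequality states that $\mathbb E_\nu h\le\mathrm{KL}(\nu\|\gamma)+\log\mathbb E_\gamma e^h$.

### A.1 Proof of Lemma 3.2

**Step 1: information lost by the label.** Let a label $B$ select $P$ with probability $w\in(0,1)$, and $Q$ otherwise. For inputs with finite second moment, the I-MMSE identity (Guo et al., 2005) reads

$$\frac d{dt}I(X;Y_t)=-\frac1{2t^2}\mathbb E\big|X-\mathbb E[X\mid Y_t]\big|^2.$$

Apply it to both terms of $I(B;Y_t)=I(X;Y_t)-I(X;Y_t\mid B)$ to get

$$-\frac d{dt}I(B;Y_t)=\frac1{2t^2}\mathbb E\big|\mathbb E[X\mid Y_t,B]-\mathbb E[X\mid Y_t]\big|^2.$$

By orthogonal projection, replacing $\mathbb E[X\mid Y_t]$ with $Y_t+ts_t^\phi(Y_t)$ cannot decrease the right side. Tweedie's formula, (3.1) and the Markov property give

$$I(B;Y_{t_0}\mid Y_1)=I(B;Y_{t_0})-I(B;Y_1)\le\tfrac12\big(w\epsilon_1+(1-w)K\big).\tag{A.3}$$

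**Step 2: total variation.** Consider any binary experiment with prior $u$, posterior $\pi$, mutual information $I$, and conditional laws at total-variation distance $\delta$. Bayes' rule, and Pinsker's inequality applied to each conditional law, give

$$\mathbb E|\pi-u|=2u(1-u)\delta,\qquad I\ge2u(1-u)\delta^2.\tag{A.4}$$

Hence $\mathbb E|\pi-u|\le\sqrt{2u(1-u)I}$. Let $\pi_t$ be the posterior probability of $P$ given $Y_t$, and apply this inequality conditionally on $Y_1$. By Cauchy–Schwarz and $\mathbb E[\pi_1(1-\pi_1)]\le w(1-w)$,

$$2w(1-w)(\mathrm{TV}_{t_0}-\mathrm{TV}_1)\le\mathbb E|\pi_{t_0}-\pi_1|\le\sqrt{w(1-w)\big(w\epsilon_1+(1-w)K\big)}.$$

Since $\inf_w[\epsilon_1/(1-w)+K/w]=(\sqrt{\epsilon_1}+\sqrt K)^2$, this proves (3.2).

Also $I(B;Y_1)\le w\kappa_T^{\rm data}+(1-w)\kappa_T^\theta$. Adding (A.3), using (A.4) at time $t_0$, and optimizing $w$ gives (1.1).

**Step 3: conditional variance.** Take $w=1/2$. Pinsker's inequality between the two posteriors gives $I(B;Y_{t_0}\mid Y_1)\ge\frac12\mathbb E(F-f(Y_1))^2$. With (A.3), this is the first part of (3.3). By (A.2) and the law of total variance,

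$$(1-t_0)\mathbb Ev(X)\le\mathbb E\,\mathrm{Var}(f(Y_1)\mid X,Y_{t_0})\le\mathbb E(f(Y_1)-F)^2\le\epsilon/2.$$

As $t_0\le1/2$, the second part follows. □

### A.2 Gaussian Mixtures Cover the Reference Gaussian

**Lemma A.1 (Negative moment).** For any law $\rho$ on $\mathbb R^d$, write $d\rho_1/d\gamma=e^V$ and $k=\mathrm{KL}(\rho_1\|\gamma)$. Then $\mathbb E_\gamma e^{-3V}\le e^{C(1+k)}$.

*Proof.* Assume $k<\infty$.

**Step 1: reduction to one dimension.** The function $V(y)=\log\int e^{\langle x,y\rangle-|x|^2/2}\rho(dx)$ is finite and convex. Ehrhard's inequality (1983) states that, for convex sets $A,A'$ of positive measure and $u\in(0,1)$,

$$\Phi^{-1}\big(\gamma(uA+(1-u)A')\big)\ge u\Phi^{-1}(\gamma(A))+(1-u)\Phi^{-1}(\gamma(A')).$$

Define $\widetilde V(x)=\inf\{a:\gamma(V\le a)\ge\Phi(x)\}$. Apply the inequality to $A=\{V\le\widetilde V(x)\}$ and $A'=\{V\le\widetilde V(x')\}$. Their convex combination lies in $\{V\le u\widetilde V(x)+(1-u)\widetilde V(x')\}$, so $\widetilde V$ is convex.

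The law of $\widetilde V$ under $\varphi$ is the law of $V$ under $\gamma$. Thus $n=e^{\widetilde V}\varphi$ is a probability density on $\mathbb R$ with $\mathrm{KL}(n\|\varphi)=k$.

**Step 2: a Gaussian lower bound.** The entropy inequality for $x^2/4$ gives $\int x^2n\le4k+2$. With $R=\sqrt{8k+4}$, the interval $[-R,R]$ has $n$-mass at least $1/2$. It therefore contains a point $x_0$ with $n(x_0)\ge1/(4R)$.

Let $a$ be the slope of a supporting line of $\widetilde V$ at $x_0$. Then, for some $w>0$,

$$n(x)\ge w\varphi(x-a)\quad\text{for all }x,\text{ with equality at }x_0.$$

Integration gives $w\le1$. Equality at $x_0$ now forces both $w$ and $\varphi(x_0-a)$ to be at least $1/(4R)$. In particular $|a|\le R+\sqrt{2\log(4R)}\le3R$. Since $e^{\widetilde V(x)}\ge we^{ax-a^2/2}$,

$$\mathbb E_\gamma e^{-3V}\le w^{-3}e^{6a^2}\le e^{C(1+k)}.\qquad\square$$

### A.3 Proof of the Upper Bound in Theorem 3.3

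By symmetry, assume $\mu(g\ge0)\ge1/2$. Let $\rho=\mu(\cdot\mid g\ge0)$ and $\xi=\min\{1,2f_-\}$.

**Step 1: $\xi$ is small under $\gamma$.** If $g(x)\ge0$, then $f_-\le|f-g(x)|$. Hence (3.3) gives $\mathbb E_{\rho_1}\xi^2\le8\epsilon$. We have $\rho_1\le2\mu_1$ and $\mathrm{KL}(\mu_1\|\gamma)\le\kappa$. Using $x\log x\ge-1/e$,

$$\mathrm{KL}(\rho_1\|\gamma)\le\log2+2\mathbb E_{\mu_1}\log_+\frac{d\mu_1}{d\gamma}\le2\kappa+2.$$

Hölder's inequality and Lemma A.1 yield

$$\mathbb E_\gamma\xi^{3/2}\le(\mathbb E_{\rho_1}\xi^2)^{3/4}(\mathbb E_\gamma e^{-3V})^{1/4}\le\epsilon^{3/4}e^{C(1+\kappa)}.$$

In particular, $\mathbb E_\gamma\xi\le\sqrt\epsilon\,e^{C(1+\kappa)}$.

**Step 2: transfer to $Q_1$.** Since $0\le\xi\le1$, we have $e^{\tau\xi}\le1+\tau\xi+e^\tau\xi^{3/2}$ for $\tau>0$. By (A.1) and the entropy inequality with $\tau=\ell/4$,

$$\mathrm{TV}_1\le\mathbb E_{Q_1}\xi\le\frac\kappa\tau+\mathbb E_\gamma\xi+\frac{e^\tau}\tau\mathbb E_\gamma\xi^{3/2}\le\frac{4\kappa}\ell+C\sqrt\epsilon\,e^{C_0\kappa}$$

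for an absolute constant $C_0$.

If $C_0\kappa\le\ell/2$, convexity of the exponential gives $\sqrt\epsilon\,e^{C_0\kappa}\le\sqrt\epsilon+2C_0\kappa/\ell$. Otherwise $\mathrm{TV}_1\le1<2C_0\kappa/\ell$. In both cases, (3.2) gives (3.4). □

## B UPPER BOUNDS UNDER MOMENT AND TAIL CONDITIONS

From (A.1), $f(Y_1)_-\le g(X)_-+|f(Y_1)-g(X)|$, and $\mathbb E_Qv\le2\epsilon$, we obtain

$$\mathrm{TV}_1\le3\sqrt\epsilon+\mathbb E_Q\min\{1,2g_-\}.\tag{B.1}$$

**Lemma B.1 (Two-point comparison).** If $y,z\ge0$ and $|x-x_0|\le y+z$, then

$$|g(x)-g(x_0)|\le\sqrt{v(x_0)/\bar\Phi(y)}+\sqrt{v(x)/\bar\Phi(z)}.$$

*Proof.* Call the two terms on the right $a_0$ and $a$. By Chebyshev's inequality, the set $\{|f-g(x_0)|>a_0\}$ has $\mathcal N(x_0,I)$-measure strictly below $\bar\Phi(y)$. By the Neyman–Pearson lemma, its $\mathcal N(x,I)$-measure is strictly below $\bar\Phi(y-|x-x_0|)\le1-\bar\Phi(z)$. The set $\{|f-g(x)|>a\}$ has $\mathcal N(x,I)$-measure at most $\bar\Phi(z)$. Some point therefore lies outside both sets, and the triangle inequality there proves the claim. □

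### B.1 Proof of the Upper Bound in Theorem 3.4

For $b>1/4$ there is nothing to prove. Assume $\limsup b<1/4$. By (3.2), it suffices to show

$$\mathrm{TV}_1\le(1+o(1))\Psi(b)+o(\sqrt\epsilon).\tag{B.2}$$

We pass to subsequences to separate three cases, and use $\bar\Phi^{-1}(u)\sim\sqrt{2\log(1/u)}$ as $u\to0$.

**Case 1: $m\ge1/\ell$.** Choose $y$ with $\bar\Phi(y)=\epsilon\ell^{10}$, and put $D=2y$. Then $D^2\sim8\ell\sim L$.

Choose a quantile $a\ge0$ with $\mu(|X|<a)\le1/\ell\le\mu(|X|\le a)$. Then $a^2\le m/(1-1/\ell)$, so eventually $a<D/2$. By (3.3), some $x_0$ with $|x_0|\le a$ has $v(x_0)\le\epsilon\ell$. By symmetry, assume $g(x_0)\ge0$.

For $|x|\le D-a$, Lemma B.1 gives $g(x)_-\le\ell^{-9/2}+\ell^{-5}\sqrt{v(x)/\epsilon}$. Put $\beta=Q(|X|>D-a)$. Since $b\ge1/(8\ell^2)$, (B.1) yields

$$\mathrm{TV}_1\le\beta+O(\ell^{-4})=\beta+o(b).$$

As $Q(|X|<a)\le2/\ell$, the moment constraint implies

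$$\beta(D-a)^2+(1-\beta)a^2\le m+2a^2/\ell=(1+o(1))bD^2.$$

If $\beta\ge1/2$, the left side is at least $D^2/4$, which is impossible. The left side is also always at least $\beta(1-\beta)D^2$. Hence $\beta\le(1+o(1))\Psi(b)$, proving (B.2).

This case uses only $t_0\le1/2$, so it also proves the upper bound in (3.5).

**Case 2: $\sqrt\epsilon\le m<1/\ell$.** Here an error of order $\sqrt\epsilon$ is no longer negligible, so we also use the contraction between times $t_0$ and $1$.

*Step 1: size of the classifier.* Choose $y,z$ with $\bar\Phi(y)=\epsilon\ell^{10}$ and $\bar\Phi(z)=\epsilon\ell^{10}/m$. Then $D=y+z$ satisfies $D^2\sim L$. By Markov's inequality and (3.3), some $x_0$ has $|x_0|^2\le2m$ and $v(x_0)\le2\epsilon$. Put $r=|X-x_0|$ and $g_0=g(x_0)$. Then

$$\mu(r>1)\le6m,\qquad\beta:=\max\{P(r>D),Q(r>D)\}\le\frac m{(D-|x_0|)^2}=(1+o(1))b.$$

Apply Lemma B.1 with parameters $(1/2,1/2)$ and with $(y,z)$. In $L^2(\mu)$ this gives

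$$\|(g-g_0)1_{r\le1}\|_2\le C\sqrt\epsilon,\qquad\|(g-g_0)1_{1<r\le D}\|_2\le C\ell^{-5}\sqrt m.$$

Since $\mathbb E_\mu g=0$ and $m\le8\ell b$,

$$|g_0|\le\mathbb E_\mu|g-g_0|\le C\sqrt\epsilon+C\ell^{-5}m+2\beta\le C(\sqrt\epsilon+b).$$

Also $\|F-g(X)\|_2\le2\sqrt\epsilon$ by (3.3). Therefore

$$\|F1_{r\le1}\|_2\le C(\sqrt\epsilon+b),\qquad\|F1_{r\le D}\|_2\le C(\sqrt\epsilon+b+\ell^{-5}\sqrt m).\tag{B.3}$$

*Step 2: contraction on the central region.* Let $h=1_{\{p_1>q_1\}}$, $\bar h=\mathbb Eh(Z)$, and $H(u)=\mathbb Eh(u+\sqrt{1-t_0}Z)$. Then

$$\mathrm{TV}_1=\int(p_{t_0}-q_{t_0})(H-\bar h).$$

Given $X$, the variable $H(Y_{t_0})$ has variance at most $t_0$ by (A.2), and its mean is within $|X|$ of $\bar h$. Thus $\mathbb E(H(Y_{t_0})-\bar h)^2\le t_0+m$.

Define $G=\{u:\mathbb P(r\le1\mid Y_{t_0}=u)\ge1/2\}$. Then

$$\mathbb E[F^21_G(Y_{t_0})]\le2\mathbb E[F^21_{r\le1}],\qquad\mathbb P(Y_{t_0}\notin G)\le12m.$$

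By Cauchy–Schwarz and (B.3), the integral over $G$ is at most $C(\sqrt\epsilon+b)\sqrt{t_0+m}=o(\sqrt\epsilon+b)$.

*Step 3: the remaining region.* Since $0\le H\le1$,

$$(p_{t_0}-q_{t_0})(H-\bar h)\le(1-\bar h)(p_{t_0}-q_{t_0})_++\bar h(q_{t_0}-p_{t_0})_+.$$

By (A.1), $Q\le2\mu$, Cauchy–Schwarz and (B.3),

$$\int_{G^c}(q_{t_0}-p_{t_0})_+\le\beta+4\|F1_{r\le D}\|_2\sqrt{12m}=\beta+o(\sqrt\epsilon+b).$$

The same bound holds with $p$ and $q$ exchanged. Hence $\mathrm{TV}_1\le b+o(\sqrt\epsilon+b)$, which proves (B.2) because $b\le\Psi(b)$.

**Case 3: $m<\sqrt\epsilon$.** Apply Case 2 with the larger moment bound $\sqrt\epsilon$. It gives $\mathrm{TV}_1=o(\sqrt\epsilon)$. □

### B.2 Proof of the Upper Bounds in Theorem 3.5

Assume by symmetry that $\mu(g\ge0)\ge1/2$. The closed set $A=\{g\ge0,\ v\le4\epsilon\}$ then has mass at least $1/4$. With $r(x)=\mathrm{dist}(x,A)$, Lemma B.1 gives

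$$g(x)_-\le\sqrt{4\epsilon/\bar\Phi(y)}+\sqrt{v(x)/\bar\Phi(z)}\qquad\text{if }r(x)\le y+z.\tag{B.4}$$

For (a), we have $r\le D$ almost surely. Take $y=z=D/2$, and apply (B.1) and (3.2).

For (b), fix $0<s'<\min\{s,1\}$, and let constants depend on $s,s',M$. The function $r$ is 1-Lipschitz and vanishes with probability at least $1/4$, so $|c_r|\le\sigma\sqrt{2\log(4M)}$. Integrating its tail gives $\mathbb E_Qe^{s'r^2/2}\le C$.

In (B.4), take $y=(1+s')r/2$ and $z=(1-s')r/2$. Put

$$\chi=\frac{1-6s'+s'^2}{16}=\frac{(1+s')^2}{16}-\frac{s'}2=\frac12\Big(\frac{(1-s')^2}8-\frac{s'}2\Big).$$

Use $\bar\Phi(x)\ge ce^{-x^2/2}/(1+x)$, and apply Cauchy–Schwarz to the second term of (B.4). For every $D\in(0,\infty]$, splitting (B.1) at $r=D$ gives

$$\mathrm{TV}_1\le Ce^{-s'D^2/2}+C\sqrt\epsilon\sup_{0\le x\le D}\sqrt{1+x}\,e^{\chi x^2}.$$

If $s>3-2\sqrt2$, choose $s'>3-2\sqrt2$. Then $\chi<0$, and $D=\infty$ gives $C\sqrt\epsilon$.

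Otherwise $\chi>0$, and $D^2=8\ell/(1+s')^2$ gives $C\ell^{1/4}\epsilon^{\alpha(s')}$. Choose $s'$ with $\alpha(s')>\alpha$. In both cases, (3.2) completes the proof. □

## C MATCHING LOWER BOUNDS

All examples are finitely supported on $\mathbb R$, and the teacher is the exact score of $R_t$ for a finitely supported law $R$. The scores are Lipschitz and their differences are bounded on $[t_0,1]$. The examples therefore also meet the reverse-process conditions of Anonymous (2026).

Write $\mathcal E(\rho,R)=\|\nabla\log\rho_t-\nabla\log R_t\|_\rho^2$. It suffices to arrange $\mathcal E(P,R)\le\epsilon_1$ and $\mathcal E(Q,R)\le K$. Indeed, choose the surrogate so that $U'=\pm\sqrt{\epsilon_3/K}\,U$, with the sign of $2-\lambda$, or $U'=0$ if $K=0$. For $K>0$, (2.1) then gives

$$\mathcal S_\lambda=\epsilon_2\|U\|_Q^2/K\le\epsilon_2,\qquad\|U'\|_Q^2\le\epsilon_3.$$

When one of the two laws equals $R$, we give the other law the role with the larger error budget. That budget is at least $\epsilon/2$.

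For such laws, the relative de Bruijn identity (Verdú, 2010) and data processing give

$$\mathcal E(\rho,R)=2\mathrm{KL}(\rho_{t_0}\|R_{t_0})-2\mathrm{KL}(\rho_1\|R_1)\le2\mathrm{KL}(\rho\|R)-2\mathrm{KL}(\rho_1\|R_1).\tag{C.1}$$

**Lemma C.1 (Hiding an atom).** Let $\rho,S$ be finitely supported laws, with $\rho$ supported in $(-\infty,r_0]$. Let $R=(1-u)S+u\delta_D$, where $0<u<1$, $D=r_0+y+z$ and $y,z\ge0$. Then

$$\mathcal E(\rho,R)\le2\mathrm{KL}(\rho\|S)+\frac C{1-u}\Big[(1+y^2)e^{-y^2/2}+ue^{-z^2/2}\Big].$$

*Proof.* We have $\mathrm{KL}(\rho\|R)\le\mathrm{KL}(\rho\|S)+\log\frac1{1-u}$. For $E=(-\infty,r_0+y]$,

$$a:=\rho_1(E^c)\le\tfrac12e^{-y^2/2},\qquad R_1(E)\le1-u+ue^{-z^2/2}.$$

Let $h_2$ denote binary entropy. Data processing through $1_E$ gives

$$\mathrm{KL}(\rho_1\|R_1)\ge(1-a)\log\frac1{R_1(E)}-h_2(a)\ge(1-a)\log\frac1{1-u}-\frac{ue^{-z^2/2}}{1-u}-h_2(a).$$

Substitute into (C.1) and use $h_2(a)\le C(1+y^2)e^{-y^2/2}$. □

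### C.1 Proof of the Lower Bounds in Theorem 3.4

In the three examples below, the distances between atoms are much larger than $\sqrt{t_0}$. Rounding to the nearest atom thus recovers each atom with probability $1-o(1)$. Noising and rounding therefore changes $P-Q$ by $o(\|P-Q\|_1)$, and so $\mathrm{TV}_{t_0}\sim\mathrm{TV}(P,Q)$.

Put $\bar m=\min\{1,m\}$. For a budget $\epsilon_*$ with $\log(1/\epsilon_*)\sim\ell$, choose

$$y^2=2\log(\ell^3/\epsilon_*),\qquad z^2=2\log_+(\ell^3\bar m/\epsilon_*).$$

Then $(y+z)^2\sim L$. Whenever $u\le\min\{\bar m,1-1/\ell\}$, the remainder in Lemma C.1 is $O(\epsilon_*/\ell)$.

**Example 1: the term $\Psi(b)$.** Take $\epsilon_*=\max\{\epsilon_1,K\}$ and $D=y+z$. Let the two laws be $\delta_0$ and $R=(1-u)\delta_0+u\delta_D$, with $u$ chosen as follows.

- If $b<1/4$, take $u=\Psi(m/D^2)$ and translate everything by $-uD$. The second moments are $u^2D^2$ and $u(1-u)D^2=m$, and the first is the smaller.
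- If $b>1/4$, take $u=1-1/\ell$ and translate by $-D/2$. Both second moments equal $D^2/4\le m$.

Lemma C.1 with $\rho=S=\delta_0$ shows that the error budget is met. In both cases $\mathrm{TV}(P,Q)=u\sim\Psi(b)$. This example needs only $t_0\le1/2$, so it also completes (3.5).

**Example 2: the term $\Delta$.** Choose $r_0$ with $t_0\ll r_0^2\ll\bar m$. Set

$$\nu_a=(\tfrac12+a)\delta_{r_0}+(\tfrac12-a)\delta_{-r_0},\qquad a_1=\tfrac12(1-\ell^{-1/2})\sqrt{\epsilon_1},\qquad a_2=\tfrac12(1-\ell^{-1/2})\sqrt K.$$

Since $2\mathrm{KL}(\nu_a\|\nu_0)=4a^2(1+O(a^2))$, eventually

$$2\mathrm{KL}(\nu_{a_1}\|\nu_0)\le(1-\ell^{-1/2})\epsilon_1,\qquad2\mathrm{KL}(\nu_{-a_2}\|\nu_0)\le(1-\ell^{-1/2})K.\tag{C.2}$$

By (C.1), the choice $P=\nu_{a_1}$, $Q=\nu_{-a_2}$, $R=\nu_0$ is admissible. It has $\mathrm{TV}(P,Q)=a_1+a_2\sim\Delta$.

**Example 3: the sum.** Suppose $\log\epsilon_1/\log K\to1$, so that we may take $\epsilon_*=\min\{\epsilon_1,K\}$. Example 1 suffices along subsequences where $b$ is bounded below, so assume $b\to0$. Put $D=r_0+y+z$ and $\beta=(m-r_0^2)/D^2\sim b$. Define

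$$P=(1-\beta)\nu_{a_1}+\beta\delta_{-D},\qquad Q=(1-\beta)\nu_{-a_2}+\beta\delta_D,$$

$$R=\frac{(1-\beta)\nu_0+\beta\delta_{-D}+\beta\delta_D}{1+\beta}.$$

Both $P$ and $Q$ have second moment at most $m$. Apply Lemma C.1 with $\rho=P$, $S=(1-\beta)\nu_0+\beta\delta_{-D}$ and $u=\beta/(1+\beta)$. By (C.2),

$$\mathcal E(P,R)\le(1-\ell^{-1/2})\epsilon_1+O(\epsilon_*/\ell)\le\epsilon_1.$$

Reflection gives $\mathcal E(Q,R)\le K$. Finally,

$$\mathrm{TV}(P,Q)=\beta+(1-\beta)(a_1+a_2)\sim\Psi(b)+\Delta.\qquad\square$$

### C.2 Proof of the Lower Bounds in Theorems 3.3 and 3.5

**Theorem 3.3.** Take the laws $\delta_0$ and $R=\delta_x$, with $x^2=\epsilon t_0/2$. The score error is at most $x^2/t_0=\epsilon/2$. Moreover $\kappa\le\epsilon$ and $\mathrm{TV}_{t_0}\ge c\sqrt\epsilon$.

Next, use Example 1 with $m=\min\{2\bar\kappa,\ell/4\}$, so that $b\le1/8$. It has $\kappa\le\bar\kappa$ and $\mathrm{TV}_{t_0}\ge c\min\{1,\bar\kappa/\ell\}$. The worse of these two instances proves the claim.

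**Theorem 3.5(a).** Take the laws $\nu_a$ and $R=\nu_0$, now with $r_0=D/2$ and $0<a\le1/4$. Given $Y_1$, let $\pi$ be the posterior probability of the right atom under $R$. Let $w=1+2a(2\pi-1)\ge1/2$ be the likelihood ratio of the noised laws. The posterior under $\nu_a$ is $\pi+4a\pi(1-\pi)/w$.

By the chain rule, the right side of (C.1) is twice the expected KL divergence between these posteriors. Bounding KL by $\chi^2$ gives

$$\mathcal E(\nu_a,R)\le32a^2\,\mathbb E_{R_1}\frac{\pi(1-\pi)}w\le64a^2\,\mathbb E_{R_1}\min\{\pi,1-\pi\}=64a^2\bar\Phi(D/2).$$

Choose $a=\min\{1/4,\sqrt{\epsilon/(128\bar\Phi(D/2))}\}$. If $D^2\ge t_0$, then $\mathrm{TV}_{t_0}\ge ca$.

**Theorem 3.5(b).** For small $\epsilon$, the pair $\delta_0,\delta_x$ above satisfies the tail condition with $c_h=h(0)$. It excludes every exponent above $1/2$.

For $s<3-2\sqrt2$, take the laws $\delta_0$ and $R=(1-u)\delta_0+u\delta_D$, with $u=e^{-sD^2/2}$. The tail condition again holds with $c_h=h(0)$. Lemma C.1 with $y=(1+s)D/2$ and $z=(1-s)D/2$ shows that this instance is admissible for

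$$\epsilon=C(1+D^2)e^{-(1+s)^2D^2/8}.$$

As $D\to\infty$, we have $\mathrm{TV}_{t_0}\sim u=\epsilon^{4s/(1+s)^2+o(1)}$. □
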